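\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Supp}{Supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wh}{\widehat{w}}

\title{Sharper Approximation Algorithms for $D$-optimal Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In $D$-optimal design, one selects $k$ of $n$ linear experiments on an unknown $m$-dimensional parameter so as to maximize the $m$th root of the determinant of the information matrix. Singh and Xie gave a $\frac1e$-approximation. When experiments may be repeated, they obtained the ratio $\gamma(m,k)=[k!/((k-m)!\,k^m)]^{1/m}$. They conjectured that a $(1-\epsilon)$-approximation requires $k=\Omega(m/\epsilon)$. We give two deterministic algorithms, both valid with and without repetitions. The first attains, to any precision, the larger ratio $\gamma(m,k)/\gamma(m,N)$, where $N=\min\{n,k+\binom{m+1}{2}-1\}$. The second is a $(1-\epsilon)$-approximation as soon as $k\ge m+\frac{m\sqrt{m+1}}{4\sqrt{\epsilon}}$, so the conjectured bound fails for $\epsilon=o(1/m)$. Finally, we prove matching hardness for $k=\Theta(m^c)$. Unless $\mathrm{P}=\mathrm{NP}$, the best ratio attainable in polynomial time is $1-\Theta(m/k)$ for $1<c\le2$, and it is $1-(\frac1{16}+o(1))\,m^3/k^2$ for $c>2$.
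\end{abstract}

\section{Introduction}

Suppose that $n$ experiments are available for learning a vector $\bm\beta\in\R^m$. Experiment $i$ is described by a vector $\bm a_i\in\R^m$ and returns $\bm a_i^\top\bm\beta$ plus independent Gaussian noise of a common variance. Only $k\ge m$ experiments can be run. If the set $S$ is run, then the covariance of the least squares estimate is proportional to the inverse of $\sum_{i\in S}\bm a_i\bm a_i^\top$. The confidence ellipsoid of least volume is therefore obtained by solving the \emph{$D$-optimal design problem}
\begin{equation}\label{eq:problem}
w^*=\max_{S:\,|S|=k}\ f(S),\qquad f(S)=\Big[\det\Big(\sum_{i\in S}\bm a_i\bm a_i^\top\Big)\Big]^{1/m}.
\end{equation}

In the problem \emph{without repetitions}, $S$ is a subset of $[n]=\{1,\dots,n\}$. In the problem \emph{with repetitions}, it is a multi-set. Listing every vector $k$ times turns the second problem into the first without changing $m$ or $k$. Accordingly, we give our algorithms without repetitions and prove our hardness results with repetitions, so that each applies to both variants.

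Section~\ref{sec:model} presents the convex relaxation, earlier work and our results. Section~\ref{sec:elim} analyzes an elimination algorithm for all values of $m,k,n$. Section~\ref{sec:exch} analyzes an exchange algorithm whose loss decays quadratically in $k$. Section~\ref{sec:hard} proves the matching hardness, and Section~\ref{sec:end} concludes.

\medskip
\noindent\textit{Notations:} Vectors and matrices are set in bold, $\bm e_i$ is the $i$th unit vector, and $\Supp(\bm x)$ is the set of nonzero coordinates of $\bm x$. A coordinate is \emph{fractional} if it is not an integer. For symmetric matrices, $\langle\bm A,\bm B\rangle=\tr(\bm A\bm B)$ and $\|\bm A\|_F^2=\langle\bm A,\bm A\rangle$. Logarithms are natural. Throughout,
\[
\bm M(\bm x)=\sum_{i\in[n]}x_i\bm a_i\bm a_i^\top,\quad f(\bm x)=[\det\bm M(\bm x)]^{1/m},\quad s=\frac{m(m+1)}2,\quad \gamma(m,j)=\Big[\prod_{i=0}^{m-1}\Big(1-\frac ij\Big)\Big]^{1/m}.
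\]

\section{Model Formulation, Related Literature and Contributions}\label{sec:model}

\subsection{Model Formulation}

We assume that the vectors $\bm a_i$ are rational and span $\R^m$. Designs without repetitions are the integer points of $P=\{\bm x\in[0,1]^n:\sum_ix_i=k\}$. For $T\subseteq[n]$ with $|T|\ge k$, let
\begin{equation}\label{eq:relax}
\wh(T)=\max\{f(\bm x):\bm x\in P,\ \Supp(\bm x)\subseteq T\}.
\end{equation}
Then $\wh:=\wh([n])\ge w^*$ is the usual convex relaxation, and $\wh(T)=f(T)$ when $|T|=k$. Since $f$ is concave, the ellipsoid method \cite{GLS} finds a rational feasible point of value at least $(1-\eta)\wh(T)$ in time polynomial in the input size and $\log(1/\eta)$. Whenever a precision $\eta\in(0,1)$ appears below, ``polynomial time'' has this meaning.

Both algorithms use a standard sparsity property of Carath\'eodory type (cf.\ \cite{WYS}).

\begin{lemma}\label{lem:sparse}
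For every $\bm x\in P$ with $f(\bm x)>0$ there is $\bm y\in P$ with $\Supp(\bm y)\subseteq\Supp(\bm x)$ and $f(\bm y)\ge f(\bm x)$ that has at most $s$ fractional coordinates and at most $k+s-1$ nonzero coordinates. If $\bm x$ is rational, then $\bm y$ can be found in polynomial time.
\end{lemma}
\begin{proof} See Appendix~\ref{app:sparse}. \end{proof}

\subsection{Related Literature}

For $k=m$, Nikolov \cite{Nik} obtained the ratio $\gamma(m,m)>\frac1e$. Singh and Xie \cite{SX} proved the ratio $\frac1e$ for every $k\ge m$, and the ratio $1-\epsilon$ for $k\ge\frac{4m}\epsilon+\frac{12}{\epsilon^2}\log\frac1\epsilon$. With repetitions they proved the ratio $\gamma(m,k)$, which is about $1-\frac{m-1}{2k}$ for large $k$. Nikolov, Singh and Tantipongpipat \cite{NST} obtained comparable bounds by proportional volume sampling. Lau, Wang and Zhou \cite{LWZ} recovered $\gamma(m,k)$ with repetitions by interlacing polynomials. Madan et al.\ \cite{MSTX} analyzed Fedorov's exchange method \cite{Fed}, and Lau and Zhou \cite{LZ} showed that it gives the ratio $\frac{k-m-1}{k}$ in polynomial time without repetitions. All these bounds need $k$ to be at least of order $m/\epsilon$ to reach $1-\epsilon$. Singh and Xie \cite[Section~6]{SX} conjectured that this is unavoidable. Recent algorithms for partition constraints \cite{BX,SV} lose an exponential factor in the determinant and do not improve the bounds for \eqref{eq:problem}.

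In statistics, Pukelsheim and Rieder \cite{PR} showed that rounding a fixed optimal approximate design, with repetitions, loses $O(k^{-2})$ as $k\to\infty$ for differentiable criteria. This is the closest precedent for Section~\ref{sec:exch}. The constant in that statement depends on the design, so it does not give an approximation ratio in terms of $m$ and $k$. The closest precedent for Section~\ref{sec:elim} is due to Wang, Yu and Singh \cite{WYS}. They apply the greedy removal procedure of Avron and Boutsidis \cite{AB} to the support of a sparse fractional solution, and need $k$ of order $m^2/\epsilon$.

On the negative side, problem \eqref{eq:problem} is NP-hard \cite{Wel}, and for $k=m$ it is NP-hard to approximate within some constant \cite{DEFM}.

\subsection{Contributions}

An $\alpha$-approximation algorithm returns a feasible $S$ with $f(S)\ge\alpha w^*$. Our algorithms are deterministic, and their guarantees hold against the larger value $\wh$.

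\begin{enumerate}
\item We obtain the ratio $(1-\eta)\gamma(m,k)/\gamma(m,N)$, where $N=\min\{n,k+s-1\}$ (Theorem~\ref{thm:elim}). For all $m\ge2$, $k$ and $n$, and small $\eta$, this is strictly larger than the ratio $\gamma(m,k)$ known with repetitions. When $n=O(m)$ the gain is a constant factor, and the ratio is asymptotically the integrality gap. For example, $\frac1e$ improves to $\frac12-\eta$ when $n\le2k$.

\item For $k>m$ we obtain the ratio
\[
(1-\eta)\exp\Big(-\frac{m+1}{16}\log^2\frac{k}{k-m}\Big)
\]
(Theorem~\ref{thm:exch}). Together, the two algorithms give a $(1-\epsilon)$-approximation whenever
\begin{equation}\label{eq:budget}
k\ \ge\ m+\min\Big\{\frac m{2\epsilon},\ \frac{m\sqrt{m+1}}{4\sqrt\epsilon}\Big\}.
\end{equation}
For $m=10$ and $\epsilon=10^{-4}$ this asks for $840$ experiments, whereas $\gamma(m,k)\ge1-\epsilon$ requires about $45{,}000$.

\item We prove that for $k=\Theta(m^c)$ these guarantees are optimal unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:hard}). For $c>2$ the loss $m^3/(16k^2)$ is optimal including its constant. For $1<c\le2$ the loss $m/(2k)$ is optimal up to a constant factor. Thus the conjecture of \cite{SX} holds for accuracies $\epsilon=\Theta(m^{-\nu})$ with rational $0<\nu\le1$, and it fails for $\epsilon=o(1/m)$.
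\end{enumerate}

\section{Elimination Algorithm for $D$-optimal Design Problem}\label{sec:elim}

This section describes the first algorithm, bounds the loss in one of its steps, and then derives its approximation ratio.

\subsection{Elimination Algorithm and Its Implementation}

Algorithm~\ref{alg:elim} discards experiments one at a time. It differs from greedy removal \cite{AB,WYS} in that it scores the remaining set by the relaxation \eqref{eq:relax}. It solves $O(n^2)$ convex programs.

\begin{algorithm}[ht]
\caption{Elimination Guided by the Relaxation}\label{alg:elim}
\begin{algorithmic}[1]
\State Set $T=[n]$
\While{$|T|>k$}
\State For each $i\in T$, find $\bm x^i\in P$ supported in $T\setminus\{i\}$ with $f(\bm x^i)\ge(1-\eta/n)\,\wh(T\setminus\{i\})$
\State Remove from $T$ an index $i$ that maximizes $\det\bm M(\bm x^i)$
\EndWhile
\State Output $S=T$
\end{algorithmic}
\end{algorithm}

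\subsection{Analysis of Elimination Scheme}

To exhibit a good deletion, we raise the smallest coordinates of an optimal solution to a common level and delete one of them at random. This respects the upper bounds $x_i\le1$. It also preserves $\bm x$ in expectation, as elimination schemes in survey sampling do \cite{Til}.

\begin{lemma}\label{lem:step}
If $|T|=j>k$, then some $i\in T$ satisfies
\[
\wh(T\setminus\{i\})^m\ \ge\ \Big(\frac j{j-1}\Big)^m\Big(1-\frac mj\Big)\,\wh(T)^m=\Big[\frac{\gamma(m,j-1)}{\gamma(m,j)}\,\wh(T)\Big]^m .
\]
\end{lemma}
\begin{proof}
We may assume $\wh(T)>0$, and we ignore the coordinates outside $T$. Let $\bm x$ attain $\wh(T)$. An invertible linear map multiplies all determinants by the same factor, so we may assume $\bm M(\bm x)=\bm I$. If some $x_i=0$, then deleting $i$ costs nothing. This suffices because $\gamma(m,j-1)\le\gamma(m,j)$. So let all $x_i$ be positive.

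The continuous function $t\mapsto\sum_{i\in T}\max\{t-x_i,0\}-t$ is negative for small $t>0$. At $t=k/(j-1)$ it is at least $jt-k-t=0$. Hence it has a root $t$ with $0<t\le k/(j-1)\le1$. Put $v_i=\max\{t-x_i,0\}$ and $\bm Q=\bm M(\bm v)$. Then $\sum_iv_i=t$ and $\bm x+\bm v\in[0,1]^T$.

The point $\frac k{k+t}(\bm x+\bm v)$ is feasible, so the derivative of $\log\det\bm M$ at $\bm x$ towards it is nonpositive. This reads $\frac k{k+t}(m+\tr\bm Q)\le m$, and therefore
\begin{equation}\label{eq:trace}
\tr\bm Q\le\frac{mt}k\le\frac m{j-1}.
\end{equation}

Whenever $v_i>0$, the point $\bm x+\bm v-t\bm e_i$ is feasible for $T\setminus\{i\}$. Let $\mu_1,\dots,\mu_m\ge0$ be the eigenvalues of $\bm Q$, and let $E_r(\bm\mu)$ be their $r$th elementary symmetric polynomial. The matrix determinant lemma gives
\begin{align}
\sum_{i}\frac{v_i}t\det\bm M(\bm x+\bm v-t\bm e_i)
&=\det(\bm I+\bm Q)\Big(1-\sum_iv_i\,\bm a_i^\top(\bm I+\bm Q)^{-1}\bm a_i\Big)\notag\\
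&=\prod_{l=1}^m(1+\mu_l)\Big(1-\sum_{l=1}^m\frac{\mu_l}{1+\mu_l}\Big)
=1-\sum_{r=2}^m(r-1)E_r(\bm\mu).\label{eq:avg}
\end{align}
By Maclaurin's inequality and \eqref{eq:trace}, $E_r(\bm\mu)\le\binom mr(j-1)^{-r}$. So \eqref{eq:avg} is at least its value at $\mu_1=\dots=\mu_m=\frac1{j-1}$, which is $(\frac j{j-1})^m(1-\frac mj)$. The weights $v_i/t$ sum to one, and the lemma follows.
\end{proof}

The losses in Lemma~\ref{lem:step} telescope, which gives our first result.

\begin{theorem}\label{thm:elim}
Let $m\le k\le n$ and $N=\min\{n,k+s-1\}$. Algorithm~\ref{alg:elim} runs in polynomial time, and its output satisfies $f(S)\ge(1-\eta)\,\rho(m,k,N)\,\wh$, where
\[
\rho(m,k,N):=\frac{\gamma(m,k)}{\gamma(m,N)}=\Big[\prod_{i=0}^{m-1}\frac{1-i/k}{1-i/N}\Big]^{1/m}.
\]
\end{theorem}
\begin{proof}
Each iteration leaves a set of value at least $(1-\eta/n)\max_i\wh(T\setminus\{i\})$. While $|T|>N$, Lemma~\ref{lem:sparse} shows that this maximum equals $\wh(T)$. For $|T|=N,N-1,\dots,k+1$ we apply Lemma~\ref{lem:step}. Multiplying the bounds and using $(1-\eta/n)^n\ge1-\eta$ proves the claim.
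\end{proof}

For $m\ge2$ we have $\gamma(m,N)\le(1-\frac1N)^{1/m}\le1-\frac1{mN}$. Hence $\eta=\frac1{2mN}$ already gives a ratio strictly above $\gamma(m,k)$. There is also a bound that depends only on $N/k$.

\begin{corollary}\label{cor:const}
If $N\le(1+u)k$ with $u>0$, then $\rho(m,k,N)\ge(1+1/u)^{-u}>\frac1e$. In particular, $\rho(m,k,N)\ge\frac12$ when $n\le2k$.
\end{corollary}
\begin{proof}
The case $N=k$ is trivial, and $(1+1/u)^{-u}$ decreases in $u$, so let $N=(1+u)k$. The factors $\frac{1-i/k}{1-i/N}$ decrease in $i$. Hence $\rho(m,k,N)^k\ge\rho(k,k,N)^k=(N/k)^k/\binom Nk$. This is at least $(1-k/N)^{N-k}=(1+1/u)^{-uk}$, because $\binom Nk(k/N)^k(1-k/N)^{N-k}\le1$.
\end{proof}

When $n=O(m)$ and $m\to\infty$, no asymptotically better guarantee against $\wh$ is possible.

\begin{proposition}\label{prop:gap}
For all $m\le k<n$ there is an instance without repetitions with
\[
w^*\le\rho(m,k,n)\exp\big(O(\sqrt n\log n/m)\big)\,\wh .
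\]
\end{proposition}
\begin{proof} See Appendix~\ref{app:gap}. \end{proof}

\section{Improving Approximation Bound for Large Budgets}\label{sec:exch}

In this section $k>m$. We round a point of $P$ while paying only for its fractional coordinates, of which Lemma~\ref{lem:sparse} leaves at most $s$, however large $k$ is.

\subsection{Exchange Algorithm}

The algorithm moves weight between two coordinates at a time, as in pipage rounding \cite{AS} and Fedorov's method \cite{Fed}. Since $f$ is concave, it may decrease in both directions of such a move. We therefore follow the potential
\[
\Phi(\bm x)=\frac{\det\bm M(\bm x)}{\prod_{i\in[n]}(\kappa+x_i)},\qquad\kappa=\frac{k-m}m,
\]
and show that it can always be kept from decreasing. At a point $\bm x\in P$ with $f(\bm x)>0$, put
\[
\ell_i=\bm a_i^\top\bm M(\bm x)^{-1}\bm a_i,\qquad u_i=\frac1{\kappa+x_i},
\]
and call the index $i$ \emph{light} if $\ell_i\le u_i$. Note that a point of $P$ cannot have exactly one fractional coordinate.

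\begin{algorithm}[ht]
\caption{Exchange Rounding}\label{alg:exch}
\begin{algorithmic}[1]
\State Input: a rational $\bm x\in P$ with $f(\bm x)>0$
\While{$\bm x$ has a fractional coordinate}
\If{no fractional index is light}
\State Take a fractional $i$ and a light $j$ with $x_j=1$, and interchange the values $x_i$ and $x_j$
\EndIf
\State Take a light fractional $j$ and a fractional $i\ne j$
\State Move $\bm x$ to an endpoint of $P\cap\{\bm x+t(\bm e_i-\bm e_j):t\in\R\}$ with the larger value of $\Phi$
\EndWhile
\State Output $S=\Supp(\bm x)$
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of Exchange Algorithm}

The next two lemmas justify the two kinds of move.

\begin{lemma}\label{lem:move}
Let $\bm x\in P$ with $f(\bm x)>0$, let $j$ be light, and let $i\ne j$. Let $[t_-,t_+]$ be the interval of those $t$ for which $\bm x(t)=\bm x+t(\bm e_i-\bm e_j)$ lies in $P$.
\begin{enumerate}
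\item[(i)] If $i$ is not light, then $\Phi(\bm x(t_+))\ge\Phi(\bm x)$.
\item[(ii)] If $i$ is light, then $\max\{\Phi(\bm x(t_-)),\Phi(\bm x(t_+))\}\ge\Phi(\bm x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The rank-two update formula gives
\[
\frac{\det\bm M(\bm x(t))}{\det\bm M(\bm x)}=(1+t\ell_i)(1-t\ell_j)+t^2\big(\bm a_i^\top\bm M(\bm x)^{-1}\bm a_j\big)^2 .
\]
On $[t_-,t_+]$, both $1+tu_i=\frac{\kappa+x_i(t)}{\kappa+x_i}$ and $1-tu_j=\frac{\kappa+x_j(t)}{\kappa+x_j}$ are positive. Therefore
\[
\frac{\Phi(\bm x(t))}{\Phi(\bm x)}\ \ge\ g(t):=\frac{1+t\ell_i}{1+tu_i}\cdot\frac{1-t\ell_j}{1-tu_j}.
\]
In case (i), both factors of $g(t_+)$ are at least $1$, since $t_+\ge0$.

In case (ii), $0\le\ell_i\le u_i$ and $0\le\ell_j\le u_j$, so both numerators are positive on $[t_-,t_+]$. The function $v\mapsto v/(1+tv)$ is nonnegative and increasing on $[0,u_i]$, and so is $v\mapsto v/(1-tv)$ on $[0,u_j]$. Hence
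\[
(\log g)''(t)=\Big(\frac{u_i}{1+tu_i}\Big)^2-\Big(\frac{\ell_i}{1+t\ell_i}\Big)^2+\Big(\frac{u_j}{1-tu_j}\Big)^2-\Big(\frac{\ell_j}{1-t\ell_j}\Big)^2\ge0 .
\]
By convexity, $\max\{g(t_-),g(t_+)\}\ge g(0)=1$.
\end{proof}

\begin{lemma}\label{lem:swap}
Let $\bm x\in P$ with $f(\bm x)>0$, let $i$ be fractional, and suppose that no fractional index is light. Then some light $j$ has $x_j=1$. For any such $j$, interchanging $x_i$ and $x_j$ does not decrease $\Phi$, and $j$ is light and fractional at the new point.
\end{lemma}
\begin{proof}
Since $\sum_lx_l\ell_l=m$ and $\sum_lx_l=k$, some $j$ with $x_j>0$ has $\ell_j\le\frac mk=\frac1{\kappa+1}\le u_j$. This index is light, so it is not fractional, and $x_j=1$.

Now let $j$ be any light index with $x_j=1$. The interchange is the move to $\bm x'=\bm x(t_+)$ with $t_+=1-x_i$, so Lemma~\ref{lem:move}(i) applies. Moreover $\bm M(\bm x')\succeq\bm M(\bm x)-t_+\bm a_j\bm a_j^\top\succ0$, because $t_+\ell_j<1$. By the Sherman--Morrison formula and $\ell_j\le\frac1{\kappa+1}$,
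\[
\bm a_j^\top\bm M(\bm x')^{-1}\bm a_j\le\frac{\ell_j}{1-t_+\ell_j}\le\frac1{\kappa+1-t_+}=\frac1{\kappa+x'_j}.\qedhere
\]
\end{proof}

The resulting bound holds for every starting point, optimal or not.

\begin{proposition}\label{prop:exch}
Let $\theta=\log\frac k{k-m}$. On an input $\bm x$ with $r$ fractional coordinates, Algorithm~\ref{alg:exch} stops after at most $r$ iterations and runs in polynomial time. Its output satisfies
\[
f(S)^m\ \ge\ f(\bm x)^m\prod_{i\in[n]}\frac{e^{\theta x_i}}{1-x_i+x_ie^{\theta}}\ \ge\ f(\bm x)^m\,e^{-r\theta^2/8}.
\]
\end{proposition}
\begin{proof}
By Lemmas~\ref{lem:move} and~\ref{lem:swap}, every step is well defined and $\Phi$ never decreases. An interchange preserves the number of fractional coordinates, and a move to an endpoint reduces it. A common denominator of the input remains a common denominator of every iterate, so all numbers have polynomial size.

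Comparing the final and initial values of $\Phi$, and using $e^\theta=1+1/\kappa$ and $\sum_ix_i=k$, we get
\[
\frac{f(S)^m}{f(\bm x)^m}\ge\frac{\kappa^{n-k}(\kappa+1)^k}{\prod_i(\kappa+x_i)}=\prod_{i}\frac{e^{\theta x_i}}{1+x_i/\kappa}=\prod_i\frac{e^{\theta x_i}}{1-x_i+x_ie^\theta}.
\]
A factor equals $1$ when $x_i\in\{0,1\}$. Every other factor is at least $e^{-\theta^2/8}$ by Hoeffding's lemma \cite{Hoe}, which states that $1-p+pe^\theta\le e^{\theta p+\theta^2/8}$ for $p\in[0,1]$.
\end{proof}

We can now state the main algorithmic result.

\begin{theorem}\label{thm:exch}
For $m<k\le n$, a design $S$ with
\[
f(S)\ \ge\ (1-\eta)\exp\Big(-\frac{m+1}{16}\log^2\frac k{k-m}\Big)\,\wh
\]
can be computed in deterministic polynomial time.
\end{theorem}
\begin{proof}
Solve the relaxation to within a factor $1-\eta$, apply Lemma~\ref{lem:sparse}, and run Algorithm~\ref{alg:exch}. Proposition~\ref{prop:exch} applies with $r\le s$, and $\frac s{8m}=\frac{m+1}{16}$.
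\end{proof}

\begin{corollary}\label{cor:budget}
Let $\epsilon\in(0,1)$. If \eqref{eq:budget} holds, then $D$-optimal design, with or without repetitions, has a deterministic polynomial-time $(1-\epsilon)$-approximation.
\end{corollary}
\begin{proof}
If $k-m\ge\frac m{2\epsilon}$, then
\[
-\log\rho(m,k,N)\le-\log\gamma(m,k)\le\frac1m\sum_{i=0}^{m-1}\frac i{k-i}\le\frac m{2(k-m)}\le\epsilon .
\]
If $k-m\ge\frac{m\sqrt{m+1}}{4\sqrt\epsilon}$, then $\frac{m+1}{16}\log^2\frac k{k-m}\le\frac{m+1}{16}\big(\frac m{k-m}\big)^2\le\epsilon$. So Theorem~\ref{thm:elim} or Theorem~\ref{thm:exch} gives the ratio $(1-\eta)e^{-\epsilon}$. This is at least $1-\epsilon$ for $\eta=\epsilon^2/2$.
\end{proof}

\section{Hardness of $D$-optimal Design Problem with Repetitions}\label{sec:hard}

When $m$ and $k/m$ are large, the loss in Theorem~\ref{thm:exch} is $(\frac1{16}+o(1))\,m^3/k^2$. In this section we show that it cannot be reduced when $k=\Theta(m^c)$ with $c>2$. The same construction gives a lower bound of order $m/k$ for $1<c\le2$.

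The experiments come in groups, one for each member of a family of mutually unbiased bases. A design loses value for every group that it uses only in part. A small number of extra coordinates force the average multiplicities of the groups to nearly satisfy a prescribed linear system. For a suitable system, most of these averages must then be close to $\frac12$.

\subsection{Linear Systems and Mutually Unbiased Bases}

\begin{definition}
A \emph{unit system} consists of a finite set $U_0$, a partition of $U_0$ into pairs, and a collection $\mathcal E$ of subsets of $U_0$ that includes these pairs. It stands for the equations $\sum_{u\in E}y_u=1$, $E\in\mathcal E$. A \emph{$\zeta$-solution} is a nonnegative vector that satisfies each equation up to an additive error $\zeta$. The system is \emph{$(\delta,\zeta)$-centered} if every $\zeta$-solution satisfies $\frac1{|U_0|}\sum_{u\in U_0}(y_u-\frac12)^2\le\delta$.
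\end{definition}

\begin{lemma}\label{lem:system}
For every $\delta\in(0,1)$ there is $\zeta>0$ such that it is NP-hard to distinguish unit systems that have a $0/1$ solution from unit systems that are $(\delta,\zeta)$-centered.
\end{lemma}
\begin{proof} See Appendix~\ref{app:system}. \end{proof}

We also use the following known construction, which comes from Kerdock sets of quadratic forms.

\begin{lemma}[see \cite{CCKS}]\label{lem:kerdock}
Let $b\ge4$ be a power of $4$. In time polynomial in $b$ one can construct vectors $\bm h_{\omega,l}\in\{\pm1\}^b$, for $\omega\in[b/2]$ and $l\in[b]$, such that $\bm h_{\omega,l}^\top\bm h_{\omega,l'}=0$ whenever $l\ne l'$, and $(\bm h_{\omega,l}^\top\bm h_{\omega',l'})^2=b$ whenever $\omega\ne\omega'$.
\end{lemma}

In particular, $\sum_l\bm h_{\omega,l}\bm h_{\omega,l}^\top=b\bm I$ for each $\omega$.

\subsection{Construction of the Instance}

Fix a rational $c>1$ and constants $\delta\in(0,\frac1{16})$ and $\zeta>0$. We are given a unit system of size $L=|U_0|+|\mathcal E|$. We assume that $L$ is large, and asymptotic notation refers to $L\to\infty$.

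\medskip\noindent\textbf{Step 1: parameters.}
Let $W$ be the least number of the form $2\cdot4^i$ with $W\ge L^2$. Replace the system by as many disjoint copies of itself as possible subject to $|U_0|\le W-L$. This preserves nonnegative solvability, $0/1$ solvability and centeredness. Now $|U_0|=(1-o(1))W$.

Let $q=W^7$, and let $b$ be the least power of $4$ with $b^{\min\{c-1,1\}}\ge2Wq^2$. For $c\ge2$ this means $b=2Wq^2$. If $c\le2$, let $d=0$. If $c>2$, let $d$ be the least integer with $2^d\ge Wb^{c-2}$, so that $d=O(\log L)$. Put
\[
K=\tfrac12|U_0|+2^d,\qquad k=bq^2K .
\]

\noindent\textbf{Step 2: homogeneous equations.}
Add new indices $0,1,\dots,d$ to $U_0$ to obtain a set $U$ with $|U|\le W$. Consider the equations
\begin{equation}\label{eq:hom}
\sum_{u\in E}y_u-y_0=0\quad(E\in\mathcal E),\qquad y_i-(y_0+\dots+y_{i-1})=0\quad(i\in[d]).
\end{equation}
There are at most $W^2$ of them, each of the form $\sum_u\lambda_uy_u=0$ with $\bm\lambda\in\{0,\pm1\}^U$. A solution of the unit system extends, by $y_0=1$ and $y_i=2^{i-1}$, to a solution of \eqref{eq:hom} with $\sum_{u\in U}y_u=K$.

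\medskip\noindent\textbf{Step 3: families of sign functions.}
Let $G=G_1\times G_2$, where $G_1$ and $G_2$ are vector spaces over $\mathbb F_2$ with $q$ elements each. Let $\Omega=U\times G$ and $r=|\Omega|=|U|q^2\le b/2$. Let $X_i$ be the set of characters of $G_i$, regarded as $\pm1$-valued functions on $\Omega$, and fix a nontrivial character $\chi_0$ of $G$. For $u\in U$, let $\sigma_u$ equal $-1$ on $\{u\}\times G$ and $1$ elsewhere. We form the following families of $\pm1$-valued functions on $\Omega$.
\begin{itemize}
\item[(A)] For each $\sigma\in\{1\}\cup\{\sigma_u:u\in U\}$ and each $i\in\{1,2\}$, the family $\{\sigma\chi:\chi\in X_i,\ \chi\ne1\}\cup X_{3-i}$.
\item[(B)] For each equation $\bm\lambda$ in \eqref{eq:hom}, the family $\{1,\phi_\lambda\}$, where $\phi_\lambda(u,g)=\lambda_u$ if $\lambda_u\ne0$ and $\phi_\lambda(u,g)=\chi_0(g)$ otherwise.
\end{itemize}
Each family contains the constant function $1$. Their sizes add up to at most $4(W+1)q+2W^2\le6W^8$. Let $J=b/W^9$, which is an integer. Form a list $F_1,\dots,F_b$ in which each of these families occurs $J$ times and all remaining entries are $\{1\}$.

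\medskip\noindent\textbf{Step 4: the experiments.}
The coordinates are the pairs $(j,\phi)$ with $j\in[b]$ and $\phi\in F_j$, so $b\le m\le(1+6/W)b$. Identify $\Omega$ with a subset of $[b/2]$. For $\omega\in\Omega$ and $l\in[b]$, define $\bm a_{\omega,l}\in\{\pm1\}^m$ by
\[
a_{\omega,l}(j,\phi)=h_{\omega,l}(j)\,\phi(\omega).
\]
The budget is $k$, and repetitions are allowed.

\medskip
The construction takes polynomial time. Put $\Delta=b^3r/k^2$. The choices in Step 1 give $k=\Theta(m^c)$, and
\begin{align}
&\text{if }c>2:&& r=(\tfrac12-o(1))b, &&\Delta=(\tfrac12+o(1))\,m^4/k^2=o(1);\label{eq:big}\\
&\text{if }c\le2:&& \tfrac12br\le k=(\tfrac12+o(1))br, &&\Delta=(2+o(1))\,m^2/k.\label{eq:small}
\end{align}

\subsection{Analysis of the Reduction}

A fractional design is an array $\bm z=(z_{\omega,l})\ge0$ with sum $k$. Every diagonal entry of $\bm M(\bm z)$ equals $k$, so $w^*\le\wh\le k$ by Hadamard's inequality.

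\begin{proposition}\label{prop:yes}
If the unit system has a nonnegative solution, then $\wh=k$. If it has a $0/1$ solution, then $w^*=k$.
\end{proposition}
\begin{proof}
Extend the solution to $U$ as in Step 2, and put $z_{(u,g),l}=y_u$. This array has sum $bq^2K=k$, and it is integral if $\bm y$ is. The entry of $\bm M(\bm z)$ in position $((j,\phi),(j',\phi'))$ vanishes for $j\ne j'$, because $\sum_lh_{\omega,l}(j)h_{\omega,l}(j')=0$. For $j=j'$ and $\phi\ne\phi'$ it equals $b\sum_{u,g}y_u\,(\phi\phi')(u,g)$. In a family of type (A), the product $\phi\phi'$ is a function of $u$ times a nontrivial character of $G$, so the sum is zero. In a family of type (B), the sum is $q^2\sum_u\lambda_uy_u=0$. Thus $\bm M(\bm z)=k\bm I$.
\end{proof}

For the converse direction, fix an integral design $\bm z$ and write
\[
\bm C=\frac1k\bm M(\bm z),\qquad D=-\log\det\bm C\in[0,\infty],\qquad p(\omega)=\frac1b\sum_{l}z_{\omega,l}.
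\]
We use two facts about positive definite matrices $\bm B$ with unit diagonal. First, by the inequalities of Fischer and Hadamard, $\det\bm B$ is at most the product of the determinants of any collection of disjoint principal blocks. Second, uniformly in the dimension,
\begin{equation}\label{eq:frob}
-\log\det\bm B=o(1)\quad\Longrightarrow\quad-\log\det\bm B=(\tfrac12+o(1))\,\|\bm B-\bm I\|_F^2 .
\end{equation}
Indeed, $-\log\det\bm B$ is the sum of the nonnegative terms $\mu-1-\log\mu$ over the eigenvalues $\mu$ of $\bm B$. If the sum is $o(1)$, then $\max_\mu|\mu-1|=o(1)$, and each term is $(\frac12+o(1))(\mu-1)^2$.

\begin{lemma}\label{lem:half}
If the unit system is $(\delta,\zeta)$-centered and $D\le\Delta$, then
\[
\sum_{\omega\in U_0\times G}p(\omega)(1-p(\omega))\ge(\tfrac14-\delta-o(1))\,r .
\]
\end{lemma}
\begin{proof}
For a function $\phi$ on $\Omega$, put $\Lambda(\phi)=q^{-2}\sum_\omega p(\omega)\phi(\omega)$. The principal block of $\bm C$ on $\{j\}\times F_j$ has entries $\Lambda(\phi\phi')/K$, so it depends only on the family $F_j$. Each family $F$ of type (A) or (B) occurs $J$ times. Hence its block $\bm B$ satisfies $-\log\det\bm B\le\Delta/J$. Since $K^2\Delta/J=b|U|/(q^2J)\le W^{-4}$, we obtain from \eqref{eq:frob} that
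\begin{equation}\label{eq:family}
\sum_{\phi,\phi'\in F,\ \phi\ne\phi'}\Lambda(\phi\phi')^2\le3W^{-4}.
\end{equation}

Let $y_u=q^{-2}\sum_gp(u,g)$. Every nontrivial character of $G$ equals $\chi\chi'$ with $\chi\in X_i\setminus\{1\}$ and $\chi'\in X_{3-i}$, for $i=1$ or $i=2$. So, for each $\sigma$, the two families of type (A) give $\sum_{\chi\ne1}\Lambda(\sigma\chi)^2\le6W^{-4}$, where $\chi$ now ranges over the characters of $G$. The Fourier coefficient of $p(u,\cdot)$ at $\chi$ is
\[
\widehat p_u(\chi)=q^{-2}\sum_gp(u,g)\chi(g)=\tfrac12\big(\Lambda(\chi)-\Lambda(\sigma_u\chi)\big).
\]
By Parseval's identity, for every $u\in U$,
\begin{equation}\label{eq:var}
q^{-2}\sum_g(p(u,g)-y_u)^2=\sum_{\chi\ne1}\widehat p_u(\chi)^2\le6W^{-4}.
\end{equation}

For a family of type (B) we have $\Lambda(\phi_\lambda)=\sum_u\lambda_uy_u+\sum_{u:\lambda_u=0}\widehat p_u(\chi_0)$. By \eqref{eq:family}, \eqref{eq:var} and $|U|\le W$, the vector $\bm y$ satisfies each equation of \eqref{eq:hom} up to an error $\xi=O(1/W)$.

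Summing the equations of the pairs gives $\big|\sum_{u\in U_0}y_u-\frac12|U_0|y_0\big|\le\frac12|U_0|\xi$. The partial sums $S_i=y_0+\dots+y_i$ satisfy $|S_i-2S_{i-1}|\le\xi$, so $|S_d-2^dy_0|\le2^d\xi$. Since $\sum_{u\in U}y_u=k/(bq^2)=K$, adding the two estimates yields $|K-Ky_0|\le K\xi$. Thus $|y_0-1|\le\xi$, and the restriction of $\bm y$ to $U_0$ is a $2\xi$-solution of the unit system.

For large $L$ we have $2\xi\le\zeta$, so the average of $(y_u-\frac12)^2$ over $U_0$ is at most $\delta$. By \eqref{eq:var}, the average of $(p(\omega)-\frac12)^2$ over $U_0\times G$ is at most $\delta+o(1)$. The lemma follows from $p(1-p)=\frac14-(p-\frac12)^2$ and $|U_0\times G|=(1-o(1))r$.
\end{proof}

We now use the integrality of $\bm z$. Put
\[
\psi=\begin{cases}(\frac3{32}-\delta)\,m/k,&1<c\le2,\\[2pt](\frac1{16}-\delta)\,m^3/k^2,&c>2.\end{cases}
\]

\begin{proposition}\label{prop:no}
If the unit system is $(\delta,\zeta)$-centered and $L$ is large enough, then $w^*<(1-\psi)k$.
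\end{proposition}
\begin{proof}
We have $f(\bm z)=ke^{-D/m}$ and $\psi=o(1)$. So it suffices to show that $D/m$ exceeds $\psi$ by a constant factor greater than one, for every integral design $\bm z$. If $D>\Delta$, this follows from \eqref{eq:big} and \eqref{eq:small}. Assume therefore that $D\le\Delta$.

For an array $\bm v=(v_{\omega,l})$, let $\bar v(\omega)=\frac1b\sum_lv_{\omega,l}$ and
\[
\bm Y(\bm v)=\frac1k\sum_{\omega,l}\big(v_{\omega,l}-\bar v(\omega)\big)\bm h_{\omega,l}\bm h_{\omega,l}^\top .
\]
This matrix has trace zero. In $\langle\bm Y(\bm v),\bm Y(\bm v')\rangle$ the terms with $\omega\ne\omega'$ cancel, because the squared inner products all equal $b$ and the coefficients in each group sum to zero. Hence
\begin{equation}\label{eq:inner}
\langle\bm Y(\bm v),\bm Y(\bm v')\rangle=\frac{b^2}{k^2}\sum_\omega\Big(\sum_lv_{\omega,l}v'_{\omega,l}-b\,\bar v(\omega)\bar v'(\omega)\Big).
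\end{equation}
The principal block of $\bm C$ on the coordinates $(j,1)$, $j\in[b]$, is $\bm C_0=\bm I+\bm Y(\bm z)$. It satisfies $-\log\det\bm C_0\le D$.

Let $z'_{\omega,l}=\min\{z_{\omega,l},1\}$, and let $p'(\omega)$ be the mean of $\bm z'$ over the group $\omega$. Then $p'\le\min\{p,1\}$. By integrality, $zz'=z$ and $z'z'=z'$ entrywise. So \eqref{eq:inner} and Lemma~\ref{lem:half} give
\begin{align*}
\Gamma&:=\langle\bm Y(\bm z),\bm Y(\bm z')\rangle=\frac{b^3}{k^2}\sum_{\omega\in\Omega}p(\omega)(1-p'(\omega))\ge(\tfrac14-\delta-o(1))\Delta,\\
\|\bm Y(\bm z')\|_F^2&=\frac{b^3}{k^2}\sum_{\omega\in\Omega}p'(\omega)(1-p'(\omega))\le\Gamma .
\end{align*}

\begin{enumerate}
\item[(i)] Suppose $c>2$. The Cauchy--Schwarz inequality gives $\|\bm Y(\bm z)\|_F^2\ge\Gamma$. Since $D\le\Delta=o(1)$, we may apply \eqref{eq:frob} to $\bm C_0$. Together with \eqref{eq:big} this yields
\[
D\ge(\tfrac12-o(1))\Gamma\ge\Big(\frac1{16}-\frac\delta4-o(1)\Big)\frac{m^4}{k^2}.
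\]

\item[(ii)] Suppose $c\le2$, and let $\bm Z=\frac14\bm Y(\bm z')$. Since $|z'_{\omega,l}-p'(\omega)|\le1$, the operator norm of $\bm Z$ is at most $\frac{br}{4k}$, which is at most $\frac12$ by \eqref{eq:small}. Applying $\log\mu\le\mu-1$ to the positive eigenvalues of $\bm C_0(\bm I-\bm Z)$ gives
\[
\log\det\bm C_0+\log\det(\bm I-\bm Z)\le\tr\big(\bm C_0(\bm I-\bm Z)\big)-b=-\Gamma/4 .
\]
Also $\log(1-x)\ge-x-x^2$ for $|x|\le\frac12$, so $\log\det(\bm I-\bm Z)\ge-\|\bm Z\|_F^2\ge-\Gamma/16$. Together with \eqref{eq:small} this yields
\[
D\ge\frac3{16}\Gamma\ge\Big(\frac3{32}-\frac{3\delta}8-o(1)\Big)\frac{m^2}k .
\]
\end{enumerate}
In both cases $D/m$ exceeds $\psi$ by the required factor.
\end{proof}

\begin{theorem}\label{thm:hard}
Fix a rational $c>1$ and $\delta\in(0,\frac1{16})$. Consider $D$-optimal design, with or without repetitions, on instances with $k=\Theta(m^c)$ and $\bm a_i\in\{\pm1\}^m$. It is NP-hard to approximate within
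\begin{enumerate}
\item[(i)] $1-(\frac3{32}-\delta)\,m/k$, if $1<c\le2$; and
\item[(ii)] $1-(\frac1{16}-\delta)\,m^3/k^2$, if $c>2$.
\end{enumerate}
Unconditionally, there are such instances with arbitrarily large $m$ on which $w^*/\wh$ is below the same quantity.
\end{theorem}
\begin{proof}
Take $\zeta$ from Lemma~\ref{lem:system}. By Propositions~\ref{prop:yes} and~\ref{prop:no}, it is NP-hard to distinguish $w^*=k$ from $w^*<(1-\psi)k$. Since $k$ is polynomial in $L$, listing each vector $k$ times transfers this to the problem without repetitions.

For the last statement, let $|U_0|\ge4$ be even and take the equations $y_u+y_v=1$ for all $u\ne v$. The constant vector $\frac12$ is a solution, so $\wh=k$. The three equations of a triangle show that every $\zeta$-solution has $|y_u-\frac12|\le\frac32\zeta$ for all $u$. Hence this system is $(\delta,\frac12\sqrt\delta)$-centered, and Proposition~\ref{prop:no} applies.
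\end{proof}

\section{Closing Remarks and Conclusion}\label{sec:end}

\noindent\textbf{Closing Remarks:} Algorithm~\ref{alg:elim} is the one to use when $k$ is comparable to $m$. Algorithm~\ref{alg:exch} solves a single convex program, and for large $m$ it has the better guarantee when $k\gg m^2$. We do not improve the limiting constant $\frac1e$ in the worst case over all parameters: $\rho(m,k,N)$ tends to $\frac1e$ when $k=m$ and both $m$ and $n/m$ tend to infinity. Nor does Corollary~\ref{cor:budget} conflict with the conjecture of \cite{SX} if the conjecture is read only for fixed $\epsilon$ and $m\to\infty$.

\medskip
\noindent\textbf{Conclusion:} We have improved the approximation ratio of $D$-optimal design for all $m\ge2$, $k$ and $n$, and shown that a budget of order $\min\{m/\epsilon,\ m^{3/2}/\sqrt\epsilon\}$ suffices for accuracy $\epsilon$. Unless $\mathrm P=\mathrm{NP}$, this order is necessary for accuracies $\epsilon=\Theta(m^{-\nu})$ with any rational $\nu>0$. To see this, apply Theorem~\ref{thm:hard} with $c=1+\nu$ if $\nu\le1$, and with $c=(3+\nu)/2$ if $\nu>1$. In the second case the threshold budget is $(\frac14+o(1))\,m^{3/2}/\sqrt\epsilon$. For $1<c\le2$, our bounds place the optimal coefficient of $m/k$ between $\frac3{32}$ and $\frac12$, and we have not determined it.

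\begin{thebibliography}{99}\small
\bibitem{AS} A. A. Ageev and M. I. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. \emph{J. Comb. Optim.} 8, 2004.
\bibitem{ALMSS} S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM} 45, 1998.
\bibitem{AB} H. Avron and C. Boutsidis. Faster subset selection for matrices and applications. \emph{SIAM J. Matrix Anal. Appl.} 34, 2013.
\bibitem{BX} N. Bansal and Y. Xu. Efficient algorithms for subdeterminant maximization under partition matroids. arXiv:2609.18103, 2026.
\bibitem{BGS} M. Bellare, O. Goldreich and M. Sudan. Free bits, PCPs, and nonapproximability: towards tight results. \emph{SIAM J. Comput.} 27, 1998.
\bibitem{CCKS} A. R. Calderbank, P. J. Cameron, W. M. Kantor and J. J. Seidel. $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets. \emph{Proc. London Math. Soc.} 75, 1997.
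\bibitem{DEFM} M. Di Summa, F. Eisenbrand, Y. Faenza and C. Moldenhauer. On largest volume simplices and sub-determinants. \emph{SODA}, 2015.
\bibitem{Fed} V. V. Fedorov. \emph{Theory of Optimal Experiments}. Academic Press, 1972.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{Hoe} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.
\bibitem{LWZ} L. C. Lau, R. Wang and H. Zhou. Experimental design using interlacing polynomials. arXiv:2410.11390, 2024.
\bibitem{LZ} L. C. Lau and H. Zhou. A local search framework for experimental design. \emph{SIAM J. Comput.} 51, 2022.
\bibitem{MSTX} V. Madan, M. Singh, U. Tantipongpipat and W. Xie. Combinatorial algorithms for optimal design. \emph{COLT}, 2019.
\bibitem{Mui} R. J. Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.
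\bibitem{Nik} A. Nikolov. Randomized rounding for the largest simplex problem. \emph{STOC}, 2015.
\bibitem{NST} A. Nikolov, M. Singh and U. Tantipongpipat. Proportional volume sampling and approximation algorithms for $A$-optimal design. \emph{Math. Oper. Res.} 47, 2022.
\bibitem{PR} F. Pukelsheim and S. Rieder. Efficient rounding of approximate designs. \emph{Biometrika} 79, 1992.
\bibitem{Raz} R. Raz. A parallel repetition theorem. \emph{SIAM J. Comput.} 27, 1998.
\bibitem{SX} M. Singh and W. Xie. Approximation algorithms for $D$-optimal design. \emph{Math. Oper. Res.} 45, 2020. arXiv:1802.08372.
\bibitem{SV} Y. Sun and J. Vondr\'ak. Determinant maximization subject to a partition matroid constraint via stable distributions. arXiv:2609.17407, 2026.
\bibitem{Til} Y. Till\'e. An elimination procedure for unequal probability sampling without replacement. \emph{Biometrika} 83, 1996.
\bibitem{WYS} Y. Wang, A. W. Yu and A. Singh. On computationally tractable selection of experiments in measurement-constrained regression models. \emph{J. Mach. Learn. Res.} 18, 2017.
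\bibitem{Wel} W. J. Welch. Algorithmic complexity: three NP-hard problems in computational statistics. \emph{J. Stat. Comput. Simul.} 15, 1982.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:sparse}}\label{app:sparse}

Consider the linear program
\[
\max\{\tau:\ \bm y\in P,\ \Supp(\bm y)\subseteq\Supp(\bm x),\ \bm M(\bm y)=\tau\bm M(\bm x)\}.
\]
Its feasible region is a polytope containing $(\bm x,1)$. So an optimal vertex $(\bm y,\tau)$ has $\tau\ge1$ and $f(\bm y)\ge f(\bm x)$. Apart from bounds on the variables, the program has $s+1$ equations. At a vertex, the columns of $\tau$ and of the fractional $y_i$ are linearly independent, so at most $s$ coordinates are fractional. If there is a fractional coordinate, then at most $k-1$ coordinates equal $1$. Otherwise the support has size $k$. In both cases the support has size at most $k+s-1$. For rational data, an optimal vertex can be computed in polynomial time \cite{GLS}. \qed

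\subsection{Proof of Proposition~\ref{prop:gap}}\label{app:gap}

Let $\bm g_1,\dots,\bm g_n$ be independent standard Gaussian vectors in $\R^m$. Put $\bm B=\sum_i\bm g_i\bm g_i^\top$ and $\bm a_i=\bm B^{-1/2}\bm g_i$. Then $\sum_i\bm a_i\bm a_i^\top=\bm I$, and the point $x_i=k/n$ shows that $\wh\ge k/n$.

The law of $[\bm g_1,\dots,\bm g_n]$ is invariant under right multiplication by orthogonal matrices, so $[\bm a_1,\dots,\bm a_n]$ is independent of $\bm B$. For a set $S$ of size $j\ge m$, the determinant of $\sum_{i\in S}\bm g_i\bm g_i^\top$ is distributed as a product of independent chi-square variables with $j,j-1,\dots,j-m+1$ degrees of freedom \cite{Mui}. Its $p$th moment, for a positive integer $p$, is therefore $\prod_{i=0}^{m-1}\prod_{l=0}^{p-1}(j-i+2l)$. This determinant equals $f(S)^m\det\bm B$. By independence, for $|S|=k$,
\[
\E f(S)^{mp}=\prod_{i=0}^{m-1}\prod_{l=0}^{p-1}\frac{k-i+2l}{n-i+2l}\le\Big[\prod_{i=0}^{m-1}\frac{k-i+2p}{n-i}\Big]^p\le\Big[e^{2p(1+\log m)}\prod_{i=0}^{m-1}\frac{k-i}{n-i}\Big]^p .
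\]
The last step uses $\sum_{i=0}^{m-1}\frac1{k-i}\le1+\log m$. Summing over the at most $2^n$ sets $S$, we find an outcome with
\[
(w^*/\wh)^m\le2^{n/p}\,e^{2p(1+\log m)}\,\rho(m,k,n)^m .
\]
Take $p=\lceil\sqrt n\,\rceil$. By continuity, the vectors may be taken rational. \qed

\subsection{Proof of Lemma~\ref{lem:system}}\label{app:system}

A Label Cover instance consists of a bipartite graph with sides $V$ and $V'$, in which all vertices of $V$ have the same positive degree, and a map $\pi_e:[R]\to[R]$ for each edge $e=(v,v')$. A labeling of the vertices by elements of $[R]$ satisfies $e$ if $\pi_e$ sends the label of $v$ to the label of $v'$. We use the following consequence of the PCP and parallel repetition theorems \cite{ALMSS,Raz}. For every $\tau>0$ there is an $R$ such that it is NP-hard to distinguish instances in which all edges can be satisfied from instances in which at most a $\tau$ fraction can be satisfied.

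Let $\beta=\delta/4$, $\tau=\beta^2/4$ and $\zeta=\beta/8$. Duplicating every vertex of $V$, with its edges, the same number of times does not change the optimal fraction. So we may assume $|V'|\le\beta|V|$.

As in the long code \cite{BGS}, introduce a variable $y_{v,A}$ for each vertex $v\in V\cup V'$ and each $A\subseteq[R]$. Pair it with $y_{v,A^c}$. For all $v$, all $A$ and all edges $e=(v,v')$, impose
\begin{equation}\label{eq:lc}
y_{v,A}+y_{v,A^c}=1,\qquad\sum_{\alpha\in A}y_{v,\{\alpha\}}+y_{v,A^c}=1,\qquad y_{v,\pi_e^{-1}(A)}+y_{v',A^c}=1 .
\end{equation}
This is a unit system of polynomial size. If a labeling satisfies all edges, let $y_{v,A}$ be $1$ when $A$ contains the label of $v$ and $0$ otherwise. This is a $0/1$ solution.

Now suppose that at most a $\tau$ fraction of the edges can be satisfied, and let $\bm y$ be a $\zeta$-solution. Write $\mu_v(\alpha)=y_{v,\{\alpha\}}\ge0$ and $\mu_v(A)=\sum_{\alpha\in A}\mu_v(\alpha)$. The first two equations in \eqref{eq:lc} give $|y_{v,A}-\mu_v(A)|\le2\zeta$. The second with $A=\emptyset$ then gives $|\mu_v([R])-1|\le3\zeta$. The first and third give $|y_{v',A}-y_{v,\pi_e^{-1}(A)}|\le2\zeta$. Taking $A=\{\pi_e(\alpha)\}$, we obtain
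\[
\mu_{v'}(\pi_e(\alpha))\ge\mu_v(\alpha)-4\zeta=\mu_v(\alpha)-\beta/2 .
\]

Call $v\in V$ \emph{heavy} if $\mu_v(\alpha)\ge\beta$ for some $\alpha$, and give each heavy vertex such a label. Give each $v'\in V'$ a uniformly random label from $\{\alpha:\mu_{v'}(\alpha)\ge\beta/2\}$ if this set is nonempty. The set has at most $4/\beta$ elements. Label all other vertices arbitrarily. Every edge at a heavy vertex is then satisfied with probability at least $\beta/4$. Hence at most a $4\tau/\beta=\beta$ fraction of $V$ is heavy.

Let $v\in V$ not be heavy, and let $A$ be a uniformly random subset of $[R]$. The mean of $\mu_v(A)$ is within $\frac32\zeta$ of $\frac12$, and its variance is $\frac14\sum_\alpha\mu_v(\alpha)^2\le\beta/2$. Therefore
\[
\E_A\big(y_{v,A}-\tfrac12\big)^2\le2\cdot\tfrac\beta2+2\big(\tfrac72\zeta\big)^2\le2\beta .
\]
The heavy vertices and $V'$ together make up at most a $2\beta$ fraction of all vertices. Their variables satisfy $(y_{v,A}-\frac12)^2\le1$, because $0\le y_{v,A}\le1+\zeta$. So the average of $(y_{v,A}-\frac12)^2$ over all variables is at most $4\beta=\delta$, and the system is $(\delta,\zeta)$-centered. \qed

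\end{document}
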